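# One Integral, Two Lower Bounds: A Short Proof of the Data–Memory Minimax Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do limited data and limited memory produce the same error curve? Yang and Li (2026) proved that, for their autoregressive source, the minimax excess cross-entropy with $n$ samples and $2^B$ learned states has order $\Phi_\mu(n^{-1})+\Phi_\mu(\tau_B)$. We give a short, self-contained proof of their complete theorem, with explicit constants. Both lower bounds follow from one inequality, obtained from a one-dimensional Gaussian integral and Jensen's inequality. The upper bound rounds a binomial count to a grid. The proof uses no hypothesis testing, differential entropy, or conditioning on visit counts, and the risk bounds require no optimization over bit allocations.

## 1 Introduction

A predictor can fail because it has seen too little or because it stores too little. These failures are usually analyzed with different tools: testing for the first, entropy for the second. When the two analyses return the same function, can one calculation replace both?

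Yang and Li (2026) give such a case. Their source has many unknown logits, each with an *energy* equal to its query probability times its squared radius. Capping every energy at a resolution $t$ and summing gives a curve $\Phi_\mu(t)$. Their main theorem evaluates this curve at $1/n$ for data and at a water level $\tau_B$ for memory. Their proof reaches the two values by separate arguments.

We draw the logits uniformly from their box and average a Gaussian kernel of squared width $t$ around an arbitrary prediction. The average is exponentially small, and its exponent has two terms. One is the number of bits needed to reach resolution $t$, and the other is $\Phi_\mu(t)/t$. At the water level, the learner's memory cancels exactly the first term. At resolution $1/n$, on a smaller box, the data cancel only a fraction of the second. What remains in each case is a lower bound on the error.

- **One inequality for both resources.** The sample and memory lower bounds are two substitutions in the same lemma. It covers countably many coordinates and arbitrary joint codes.
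- **One rounding step for the learner.** A grid at resolution $\max\{1/n,\tau_B\}$ attains the bound. Its analysis uses only a binomial variance and the triangle inequality.

Section 3 states the results, and Appendix B contains the entire proof.

## 2 Related Work

The theorem belongs to Yang and Li (2026), and theirs is the only earlier proof known to us. Table 1 compares the two arguments.

**Table 1. What each proof of the risk law uses.** Both start by comparing cross-entropy with squared error.

| Study | Sample lower bound | Memory lower bound | Upper bound |
|---|---|---|---|
| Yang and Li (2026) | Assouad hypercube, reduction to binary tests, Pinsker's inequality | Data processing, entropy subadditivity, Gaussian maximum entropy, conversion of errors to an allocation, a limit of allocation problems, water filling | Count-dependent choice of estimator, clipping, a binomial inverse moment, quantization by a rounded near-optimal allocation |
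| This work | Gaussian integral and Jensen's inequality (Lemma B.1) | The same lemma | Nearest grid point to a rescaled count |

**Change of measure and Bayes risk.** Our change of measure is the easy direction of the variational formula of Donsker and Varadhan (1975). Bounding distortion through an exponential moment is classical. It underlies the dual form of Shannon's lower bound (Berger, 1971; Csiszár, 1974; Kostina, 2017; Riegler et al., 2021) and the statistical lower bounds of Zhang (2006). Chen et al. (2016) and Esposito et al. (2023) give related bounds through small-ball probabilities. Xu and Raginsky (2017) already treat sampling and communication limits within one information inequality. Our step is an estimate of the exponential moment of a box whose exponent contains both the bit cost and the spectral curve.

**Truncation and quantized estimation.** Donoho et al. (1990) showed that truncation is minimax up to a constant for Gaussian means in a hyperrectangle. Zhu and Lafferty (2014, 2018) studied Gaussian estimation under storage constraints. Product grids with an integer number of levels per coordinate are standard in functional quantization (Luschgy and Pagès, 2004). Our learner combines truncation with such a grid.

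## 3 The Gaussian Average over a Box: Resolution and Minimax Risk

### Problem setup

**Source and observations.** We use the value experiment of Yang and Li, in which each block reveals its queried coordinate. A finite or countable set $\mathcal I$ carries known probabilities $p_i>0$, with $\sum_ip_i=1$, and known radii $0<R_i\le R<\infty$. The unknown parameter is $\theta\in\Theta=\prod_i[-R_i,R_i]$. The sample $\mathcal D_n=((I_j,Y_j))_{j=1}^n$ consists of independent copies of a pair $(I,Y)$ with

$$
\Pr(I=i)=p_i,\qquad \Pr(Y=1\mid I=i)=\sigma(\theta_i),\qquad \sigma(z)=\frac1{1+e^{-z}},
$$

where $Y\in\{0,1\}$.

**Learners and risk.** Write $\ell(y,z)=\ln(1+e^z)-yz$ for cross-entropy. A prediction $f\in[-R,R]^{\mathcal I}$ has excess loss

$$
\mathcal E_\theta(f)=\mathbb E_\theta[\ell(Y,f_I)-\ell(Y,\theta_I)].
$$

A learner maps $\mathcal D_n$ to a state $S$ in a set of at most $2^B$ elements, and decodes $S$ to $\widehat f\in[-R,R]^{\mathcal I}$. Both maps are arbitrary and may use an independent random seed. For integers $n\ge1$ and $B\ge0$, let

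$$
\mathfrak R^*_{\rm value}(n,B)=\inf_{\text{learners}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\,\mathcal E_\theta(\widehat f).
$$

**Spectrum and water level.** Put $q_i=p_iR_i^2$ and $\mu=\sum_i\delta_{q_i}$. For $t>0$, define

$$
\Phi_\mu(t)=\int\min\{x,t\}\,\mu(\mathrm dx)=\sum_i\min\{q_i,t\},
$$

$$
b_i(t)=\tfrac12\max\{\log_2(q_i/t),0\},\qquad \mathcal B_\mu(t)=\sum_ib_i(t).
$$

Since $\sum_iq_i\le R^2$, only finitely many $q_i$ lie above any positive level. Hence $\mathcal B_\mu$ is continuous and decreases strictly from $\infty$ to $0$ on $(0,\max_iq_i]$. The water level $\tau_B$ is the unique point of that interval with $\mathcal B_\mu(\tau_B)=B$.

### 3.1 The Coarser Resolution Determines the Risk

**Theorem 3.1 (Yang and Li's spectral law; explicit version in Theorem B.2).** *For every source above and all $n\ge1$, $B\ge0$,*

$$
\boxed{\mathfrak R^*_{\rm value}(n,B)\asymp_R\Phi_\mu(n^{-1})+\Phi_\mu(\tau_B),}\tag{3.1}
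$$

*with constants depending only on $R$. The two terms satisfy*

$$
\sum_i\min\{q_i,n^{-1}\}=\Phi_\mu(n^{-1}),\qquad
\inf_{b_i\ge0,\ \sum_ib_i\le B}\ \sum_iq_i2^{-2b_i}=\Phi_\mu(\tau_B).\tag{3.2}
$$

*At every $t>0$, the one-sided derivatives are*

$$
\Phi'_{\mu,+}(t)=\mu((t,\infty)),\qquad \Phi'_{\mu,-}(t)=\mu([t,\infty)).\tag{3.3}
$$

*In particular, $\Phi_\mu$ determines all the energies and their multiplicities.*

Because $\Phi_\mu$ is nondecreasing, the sum in (3.1) is within a factor of two of $\Phi_\mu(\max\{1/n,\tau_B\})$. We can therefore work at this single resolution. The learner predicts zero on coordinates whose energy is below it and rounds the others to a grid.

### 3.2 Why One Integral Bounds Both Resources

Write $\|v\|^2=\sum_ip_iv_i^2$.

**Lemma 3.2 (Gaussian average; informal version of Lemma B.1).** *If $\theta$ is uniform on $\Theta$, then every fixed prediction $f$ and every $t>0$ satisfy*

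$$
\mathbb E\,e^{-\pi\|\theta-f\|^2/t}\le2^{-\mathcal B_\mu(t)-\Phi_\mu(t)/t}.
$$

To see its use, take $t=\tau_B$. Choosing among $2^B$ predictions multiplies the bound by at most $2^B$, which leaves $2^{-\Phi_\mu(t)/t}$. Jensen's inequality then gives mean squared error at least $(\ln2/\pi)\Phi_\mu(\tau_B)$. For the sample bound, the likelihood ratio against $\theta=0$ takes the place of the factor $2^B$.

## 4 Conclusion

The spectral curve and its bit cost appear together in one Gaussian average over the parameter box. Data and memory each limit how far a learner can improve on that average, so they give the same curve. Rounding counts at the coarser of the two resolutions attains it.

# APPENDIX

## A Discussion, Scope, and Shared Steps

**What is proved.** We prove every assertion of Yang and Li's main theorem under its original hypotheses, and invoke none of the cited results. Their further theorems on pairing, attention, adaptation, and compute are outside our scope. Our estimator uses the probabilities $p_i$, which are public in the main theorem.

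**What is shared with the original proof.** Steps 1 and 4 below are standard and follow the same ideas as their proof. They also use the uniform prior for the memory bound, the scale $\min\{R_i,(np_i)^{-1/2}\}$ for the sample bound, and midpoint grids. The simplification lies in Lemma B.1 and Steps 2 and 3.

**The codebook constant.** We put $\pi$ in the kernel to keep the arithmetic short. With $\pi e/4$ in its place, the same proof bounds the average by $2^{-\mathcal B_\mu(t)}e^{-\Phi_\mu(t)/(2t)}$. The memory bound on squared error then becomes $\frac2{\pi e}\Phi_\mu(\tau_B)$, which matches the constant from their entropy argument.

## B Proofs of the Lemma and the Spectral Law

We prove the Gaussian-average lemma first and then the theorem.

**Lemma B.1 (Gaussian average; formal version of Lemma 3.2).** *Let the $\theta_i$ be independent and uniform on $[-R_i,R_i]$, and let $t>0$.*

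*(a) For every $f\in[-R,R]^{\mathcal I}$,*

$$
\mathbb E\,e^{-\pi\|\theta-f\|^2/t}\le2^{-\mathcal B_\mu(t)-\Phi_\mu(t)/t}.
$$

*(b) Given $\theta$, let $Z$ have probability mass function $P_\theta$ on a countable set. Let $Q$ be a fixed positive probability mass function on that set, and suppose $L=\ln(P_\theta(Z)/Q(Z))$ is bounded above. Then every estimator $f(Z)\in[-R,R]^{\mathcal I}$ satisfies*

$$
\frac\pi t\,\mathbb E\|\theta-f(Z)\|^2+\mathbb EL\ \ge\ \Bigl(\mathcal B_\mu(t)+\frac{\Phi_\mu(t)}t\Bigr)\ln2.\tag{B.1}
$$

*Proof.* (a) For $U$ uniform on $[-1,1]$ and $c\in\mathbb R$, put $\psi(s)=\mathbb E\,e^{-\pi s(U-c)^2}$. For every $s>0$,

$$
\psi(s)\le\frac12\int_{\mathbb R}e^{-\pi su^2}\,\mathrm du=\frac1{2\sqrt s}.
$$

For $0<s\le1$, concavity of $x\mapsto x^s$ also gives

$$
\psi(s)\le\psi(1)^s\le2^{-s}.
$$

Take $U=\theta_i/R_i$, $c=f_i/R_i$, and $s=q_i/t$. The first bound when $q_i>t$, and the second otherwise, yield

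$$
\mathbb E\,e^{-\pi p_i(\theta_i-f_i)^2/t}\le2^{-b_i(t)-\min\{q_i,t\}/t}.
$$

Multiply over $i$, using independence and, if $\mathcal I$ is infinite, bounded convergence.

(b) Put $W=\pi\|\theta-f(Z)\|^2/t$, which is bounded. The factor $e^{-L}$ replaces $P_\theta$ by $Q$ on the support of $P_\theta$, so (a) gives

$$
\mathbb E\,e^{-W-L}\le\sum_zQ(z)\,\mathbb E\,e^{-\pi\|\theta-f(z)\|^2/t}\le2^{-\mathcal B_\mu(t)-\Phi_\mu(t)/t}.
$$

Since $W+L$ is also bounded above, it is integrable. Jensen's inequality gives $\mathbb E(W+L)\ge-\ln\mathbb E\,e^{-W-L}$, and (B.1) follows. $\square$

**Theorem B.2 (Spectral law with explicit constants; formal version of Theorem 3.1).** *For every source in Section 3 and all $n\ge1$, $B\ge0$, put $t=\max\{n^{-1},\tau_B\}$ and $\kappa=\sigma'(R)$. Then*

$$
\frac\kappa{12}\,\Phi_\mu(t)\ \le\ \mathfrak R^*_{\rm value}(n,B)\ \le\ \frac1{\kappa^2}\,\Phi_\mu(t).\tag{B.2}
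$$

*Moreover, (3.1)–(3.3) hold, and $\Phi_\mu$ determines $\mu$.*

*Proof.*

**Step 1: reduction to squared error.** The expected loss of logit $z$ at coordinate $i$ is $\ln(1+e^z)-\sigma(\theta_i)z$. Its derivative vanishes at $z=\theta_i$, and its second derivative $\sigma'(z)$ lies in $[\kappa,1/4]$ on $[-R,R]$. By Taylor's theorem,

$$
\frac\kappa2\|f-\theta\|^2\le\mathcal E_\theta(f)\le\frac18\|f-\theta\|^2.\tag{B.3}
$$

**Step 2: both lower bounds.** It suffices to find a prior on $\Theta$ under which every deterministic learner has

$$
\mathbb E\|\theta-\widehat f\|^2\ge\Phi_\mu(t)/6.
$$

Averaging over the seed extends this to randomized learners. The worst case is at least the prior average, so (B.3) then gives the left side of (B.2).

*Memory: $t=\tau_B$.* Apply (B.1) with $Z=S$ and $Q$ uniform on the states. Then $L\le B\ln2=\mathcal B_\mu(t)\ln2$, and therefore

$$
\mathbb E\|\theta-\widehat f\|^2\ge\frac{\ln2}\pi\,\Phi_\mu(t)\ge\frac{\Phi_\mu(t)}6.
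$$

*Data: $t=1/n$.* Use the uniform prior on the smaller box with radii $\min\{R_i,\sqrt{t/p_i}\}$. Its energies are $\min\{q_i,t\}$, so at $t$ its curve still equals $\Phi_\mu(t)$ and its bit cost is zero. Every $\theta$ in it has $\|\theta\|^2\le\Phi_\mu(t)$.

Apply (B.1) to this box, with $Z=\mathcal D_n$ and $Q$ the law of the sample at $\theta=0$. Here

$$
L=\sum_{j=1}^n\bigl[\ell(Y_j,0)-\ell(Y_j,\theta_{I_j})\bigr]\le n\ln2.
$$

By (B.3), $\mathbb E[L\mid\theta]=n\,\mathcal E_\theta(0)\le\Phi_\mu(t)/(8t)$. Therefore

$$
\mathbb E\|\theta-\widehat f\|^2\ge\frac{\ln2-1/8}\pi\,\Phi_\mu(t)\ge\frac{\Phi_\mu(t)}6.
$$

**Step 3: the upper bound.** If $q_i\le t$, set $\widehat f_i=0$, so that $p_i(\widehat f_i-\theta_i)^2\le q_i$.

For each of the finitely many other coordinates, divide $[-R_i,R_i]$ into $k_i=\lfloor\sqrt{q_i/t}\rfloor\ge1$ equal intervals, and let $G_i$ be the set of their midpoints. Compute

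$$
m_i=\frac{\#\{j:I_j=i,\ Y_j=1\}}{np_i},
$$

and choose $\widehat f_i\in G_i$ to minimize $|\sigma(\widehat f_i)-m_i|$, breaking ties by a fixed rule. Since $t\ge\tau_B$, the number of possible outputs is at most $\prod_ik_i\le2^{\mathcal B_\mu(t)}\le2^B$. The output itself can thus serve as the state.

Put $\varepsilon_i=\sqrt{t/p_i}$. The count is $\operatorname{Binomial}(n,p_i\sigma(\theta_i))$, so $m_i$ has mean $\sigma(\theta_i)$ and variance at most $1/(np_i)\le\varepsilon_i^2$. Since $k_i\ge\frac12\sqrt{q_i/t}$, some $z_i\in G_i$ has $|z_i-\theta_i|\le R_i/k_i\le2\varepsilon_i$. The choice of $\widehat f_i$ and the bounds $\kappa\le\sigma'\le1/4$ give

$$
\begin{aligned}
\kappa|\widehat f_i-\theta_i|
&\le|\sigma(\widehat f_i)-\sigma(\theta_i)|\\
&\le|\sigma(z_i)-m_i|+|m_i-\sigma(\theta_i)|\\
&\le\varepsilon_i/2+2|m_i-\sigma(\theta_i)|.
\end{aligned}
$$

The last line has root mean square at most $5\varepsilon_i/2$, so $p_i\mathbb E_\theta(\widehat f_i-\theta_i)^2\le25t/(4\kappa^2)$.

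Every coordinate therefore contributes at most $8\kappa^{-2}\min\{q_i,t\}$ to $\mathbb E_\theta\|\widehat f-\theta\|^2$. Summing and applying (B.3) completes (B.2). Equation (3.1) follows because

$$
\Phi_\mu(t)\le\Phi_\mu(n^{-1})+\Phi_\mu(\tau_B)\le2\Phi_\mu(t).
$$

**Step 4: the exact identities.** The first identity in (3.2) is the definition of $\Phi_\mu$. For the second, put $b_i^*=b_i(\tau_B)$ and $w_i=q_i4^{-b_i^*}=\min\{q_i,\tau_B\}$. This allocation uses $B$ bits and has distortion $\sum_iw_i=\Phi_\mu(\tau_B)$. For any feasible $(b_i)$, the inequality $e^{-x}\ge1-x$ gives

$$
q_i4^{-b_i}\ \ge\ w_i-w_i(b_i-b_i^*)\ln4\ \ge\ w_i-\tau_B(b_i-b_i^*)\ln4.
$$

The second inequality holds because either $w_i=\tau_B$, or else $w_i<\tau_B$ and $b_i^*=0\le b_i$. Summing and using $\sum_i(b_i-b_i^*)\le0$ proves (3.2).

Finally, fix any $x>0$. For $u>x/2$,

$$
\Phi_\mu(u)=\sum_{q_i\le x/2}q_i+\sum_{q_i>x/2}\min\{q_i,u\}.
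$$

The first sum is constant in $u$ and the second has finitely many terms. At $u=x$, the term $\min\{q_i,u\}$ has right derivative $\mathbf 1\{q_i>x\}$ and left derivative $\mathbf 1\{q_i\ge x\}$. This proves (3.3). The difference $\Phi'_{\mu,-}(x)-\Phi'_{\mu,+}(x)$ counts the energies equal to $x$, so $\Phi_\mu$ determines $\mu$. $\square$
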